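# Differentially Private Distance Queries: The Optimal Error on Every Box and the Price of Splitting the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the least additive error of a pure $\epsilon$-differentially private (DP) data structure for $\ell_1$ kernel density estimation on any box. The task is to preprocess $n$ points $X\subset\prod_{i=1}^d[0,R_i]$ so that $\sum_{x\in X}\|x-y\|_1$ can be estimated for each $y$ in the box. Liu, Hu, Reneau, Song and Liu obtain error $O(\epsilon^{-1}Rd^{1.5}\log^{1.5}n)$, where $R=\max_iR_i$, by dividing the privacy budget among the coordinates.

Let $\epsilon\le1$, $n\ge d/\epsilon$, $R_1\ge\dots\ge R_d$ and $L=1+\lceil\ln(\epsilon n)\rceil$. We prove three results.

- The optimal expected error of a fixed query is of order $\epsilon^{-1}\big[(\sum_{i\le L}R_i^{2/3})^{3/2}+(\sum_i i^2R_i^2)^{1/2}\big]$.
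- The best fixed division of the budget is optimal on cubes, but on the worst box it loses a factor $\Theta(\log(2+d/L))$.
- On some boxes the optimal error keeps growing with $n$ after $\epsilon n$ has passed every polynomial in $d$.

We also cover $1/\epsilon\le n<d/\epsilon$, and the $\ell_p^p$ kernels for fixed $p\ge1$.

The main tool is an $\epsilon$-DP mechanism that answers any finite list of counting queries, the $j$-th with error $O((j+L)/\epsilon)$. Basic composition would charge a harmonic sum for this accuracy. The resulting data structure has size $O(nd)$ and query time $O(d)$, but its preprocessing is not efficient.

## 1 Introduction

We ask how far the error of the private distance data structure of Liu, Hu, Reneau, Song and Liu [LHR+24] can be lowered. Features usually have different ranges, so we work on a public box $\mathcal B=\prod_{i=1}^d[0,R_i]$ with $R_1\ge\dots\ge R_d>0$. Equivalently, we allow weighted distances on a cube.

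**Problem 1 (DP Distance Query).** Fix a real $p\ge1$. Given $X\in\mathcal B^n$, output an $\epsilon$-DP data structure that maps each $y\in\mathcal B$ to an estimate $A(y)$ of $A'(y)=\sum_{x\in X}\|x-y\|_p^p$.

**Definition 1.1 (Error).** The error of a data structure is $\sup_X\sup_y\mathbb E|A(y)-A'(y)|$.

This is the purely additive guarantee, with approximation ratio $1$, of [LHR+24]. That work and its predecessor by Backurs, Lin, Mahabadi, Silwal and Tarnawski [BLM+24] both build $d$ one-dimensional structures and share $\epsilon$ among them. The next definition captures this design for any shares and any one-dimensional structures.

**Definition 1.2 (Coordinate-Wise Data Structure).** A data structure is *coordinate-wise* if there are fixed $\epsilon_1,\dots,\epsilon_d\ge0$ with $\sum_i\epsilon_i\le\epsilon$ such that changing coordinate $i$ of one point changes the probability of every event by a factor of at most $e^{\epsilon_i}$.

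One point can affect every coordinate, and pure DP has no advanced composition theorem. One might therefore expect this design to lose nothing. We show that it can lose an unbounded factor, and we find that factor.

Throughout, $0<\epsilon\le1$ and $n\ge1/\epsilon$. Put $w_i=R_i^p$ for $i\le d$ and $w_i=0$ for $i>d$. Let
$$L=1+\lceil\ln(\epsilon n)\rceil,\qquad k=\lceil\epsilon n\rceil,$$
so that $L\le k$. Define $\Phi=\Phi_1+\Phi_2+\Phi_3$, where
$$\Phi_1=\Big(\sum_{i\le L}w_i^{2/3}\Big)^{3/2},\qquad \Phi_2=\Big(\sum_{i\le k}i^2w_i^2\Big)^{1/2},\qquad \Phi_3=\sqrt k\sum_{i>k}w_i .$$

**Theorem 1.3 (Short Version of Theorems 3.7 and 4.4).** For every box and every $p\ge1$:

- **Lower bound.** Every $\epsilon$-DP data structure for Problem 1 has error $\Omega(\Phi/\epsilon)$.
- **Upper bound.** There is an $\epsilon$-DP data structure with error $O(p\,\Phi/\epsilon)$, size $O(nd)$ and query time $O(d)$. We claim no efficient preprocessing.

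**Theorem 1.4 (Short Version of Theorem 4.5).** Let $p=1$ and $n\ge d/\epsilon$. The best coordinate-wise data structure has error $\Theta(\epsilon^{-1}(\sum_iR_i^{2/3})^{3/2})$. The worst ratio of this error to the optimal error, over all boxes, is $\Theta(\log(2+d/L))$.

The ratio is $\Theta(\log d)$ when $\epsilon n$ is polynomial in $d$. It is unbounded whenever $\log(\epsilon n)=o(d)$.

Our key observation concerns the worst case of composition. Privacy losses add up fully only for a record that is correlated with the noise in all coordinates. A dataset fixed in advance is unlikely to contain such a record unless it is exponentially large. We turn this into a pure DP guarantee that holds for all datasets.

**Related Work.** Appendix A discusses earlier results and the techniques we borrow.

**Organization.** Section 2 gives background and an overview. Section 3 constructs the data structure. Section 4 proves the lower bounds and draws the consequences. Section 5 concludes.

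| Reference | Ratio | Error, times $\epsilon$ | Lower bound, times $\epsilon$ | Query time | Init time |
|---|---|---|---|---|---|
| [BLM+24] | $1+\alpha$ | $\alpha^{-0.5}R_1d^{1.5}\log^{1.5}n$ | $\widetilde\Omega(R_1d)$, cubes, ratio $1$ | $\alpha^{-1}d\log^2n$ | $nd$ |
| [LHR+24] | $1$ | $R_1d^{1.5}\log^{1.5}n$ | none | $d\log n$ | $nd$ |
| Theorem 1.4 | $1$ | $(\sum_iR_i^{2/3})^{3/2}$ | matching, if coordinate-wise | $d$ | polynomial |
| Theorem 1.3 | $1$ | $(\sum_{i\le L}R_i^{2/3})^{3/2}+(\sum_ii^2R_i^2)^{1/2}$ | matching | $d$ | inefficient |

*Table 1: The $\ell_1$ kernel for $n\ge d/\epsilon$, with constant factors omitted.*

## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$. The norm $\|\cdot\|$ is Euclidean. For a vector $z$, the vector $z_{>s}$ consists of the coordinates with index above $s$. The standard Gaussian density, in any dimension, is $\gamma$. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

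### 2.1 Differential Privacy

A dataset is a sequence $X=(x^1,\dots,x^n)$ of rows, and $n$ is public. We write $\operatorname{dist}(X,X')$ for the number of rows in which $X$ and $X'$ differ.

**Definition 2.1 (Pure DP [DMNS06]).** A mechanism $M$ is $\epsilon$-DP if $\Pr[M(X)\in E]\le e^\epsilon\Pr[M(X')\in E]$ for every event $E$ whenever $\operatorname{dist}(X,X')=1$.

We use four standard properties.

- At distance $t$ the factor is at most $e^{\epsilon t}$ (group privacy).
- Privacy parameters add under composition.
- Post-processing preserves privacy.
- Adding $\mathsf{Laplace}(b)$ noise, of variance $2b^2$, to a statistic of sensitivity $\Delta$ is $(\Delta/b)$-DP.

### 2.2 [LHR+24]'s DP Data Structure: One Tree per Coordinate

For each coordinate, Liu et al. store noisy counts and noisy sums in a binary tree. With budget $\epsilon'$, one tree has error $O(R\log^{1.5}n/\epsilon')$. They set $\epsilon'=\epsilon/d$ and add up $d$ independent estimates.

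Their factor $d^{1.5}$ thus has two sources: $d$ from dividing the budget, and $\sqrt d$ from adding independent errors. Lemma 4.1 shows that no data structure can combine coordinate errors better than independent errors combine. The division of the budget is the step that can be improved.

### 2.3 High-Level Overview of Our Results

Suppose we add Gaussian noise of scale $j/\epsilon$ to the $j$-th of $m$ counts. A record whose entries match the signs of the noise has privacy loss about $\epsilon\log m$. The records actually present can match those signs on only about $\log n$ coordinates.

Our mechanism therefore has three steps.

1. It raises the noise scales to order $(j+L)/\epsilon$.
2. For each dataset, it deletes the outputs whose noise is correlated with that dataset's own rows.
3. It replaces what remains by the smallest upper envelope that satisfies the DP inequalities, and normalizes.

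The work lies in showing that the third step adds little mass.

For the lower bound, a dataset of size $4^\ell/\epsilon$ can hold many copies of every pattern on $\ell$ coordinates. This forces the budgets of those coordinates to add up, and gives $\Phi_1$. Packing arguments give $\Phi_2$ and $\Phi_3$.

## 3 An Optimal Differentially Private Data Structure

### 3.1 Key Observation and New Mechanism for Counting Queries

Let $\mathcal U$ be a finite set and let $q_1,\dots,q_m:\mathcal U\to[-1,1]$. Sections 3.1–3.3 use only that $\epsilon>0$ and that $L\ge1$ is an integer with $\epsilon n\le e^{L-1}$. Put
$$\eta=\frac\epsilon{16},\qquad \phi(x)=\Big(\frac{\eta\,q_j(x)}{j+L}\Big)_{j\in[m]},\qquad \phi(X)=\sum_{r=1}^n\phi(x^r).$$
For every integer $s\ge1$,
$$\|\phi(x)_{>s}\|^2\le\eta^2\sum_{j>s}(j+L)^{-2}\le\frac{\eta^2}{s+L}.\tag{3.1}$$

We measure the correlation between a noise vector $z\in\mathbb R^m$ and the rows of $X$ by
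$$W_s(z,X)=\max_{S\subseteq[n],\ |S|\le s/\eta}\ \sum_{r\in S}\big|\langle z_{>s},\phi(x^r)_{>s}\rangle\big| .$$
This depends on $z$ only through $z_{>s}$, and it vanishes when $s\ge m$. Call $z$ *good for $X$* if $W_s(z,X)\le3s$ for every integer $s\ge1$.

**Lemma 3.1 (Most Noise Is Good).** Fix $X$ and let $z\sim\gamma$. Then $\mathbb E\,e^{2W_s(z,X)}\le e^{3s}$ for every $s\ge1$. Moreover, $z$ is good for $X$ with probability at least $0.9$.

*Proof.* Let $u_r=\langle z_{>s},\phi(x^r)_{>s}\rangle$, $t=s/\eta$ and $\theta=2(s+L)/\eta$. If $|S|\le t$, then $\frac1t\sum_{r\in S}\theta|u_r|$ is a convex combination of $0$ and the numbers $\theta|u_r|$. Convexity of the exponential gives
$$e^{\theta W_s/t}\le1+\frac1t\sum_{r=1}^ne^{\theta|u_r|}.$$
By (3.1), $\mathbb E\,e^{\theta|u_r|}\le2e^{2(s+L)}$. Also $n/t\le\eta n\le e^{L-1}$. Hence
$$\mathbb E\,e^{2W_s(s+L)/s}\le1+e^{L}e^{2(s+L)}\le e^{3(s+L)}.$$
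Jensen's inequality for the concave power $s/(s+L)$ proves the first claim.

Markov's inequality now gives $\Pr[W_s>3s]\le e^{-3s}$, and $\sum_{s\ge1}e^{-3s}<0.1$. ∎

For $b\ge0$, let $g_b(u)=(2\pi)^{-1/2}\exp(-(|u|-b)_+^2/2)$. This is a Gaussian density with a flat top inserted. Define
$$F_{s,X}(z)=e^{3.5s}\cdot\prod_{j\le\min(s,m)}g_{2s/j}(z_j)\cdot\gamma(z_{>s})\,e^{W_s(z,X)},$$
where $\gamma(z_{>s})=1$ if $s\ge m$. This one function dominates the good parts of the Gaussians of all datasets near $X$.

**Lemma 3.2 (Key Observation).** Let $\operatorname{dist}(X,X')\le s/\eta$ and $o\in\mathbb R^m$. Put $z=o-\phi(X)$ and $z'=o-\phi(X')$. If $z'$ is good for $X'$, then $\gamma(z')\le F_{s,X}(z)$.

*Proof.* Let $S$ be the set of rows in which $X$ and $X'$ differ. Let $v^+$ and $v^-$ be the sums of $\phi$ over these rows in $X'$ and in $X$, respectively. Then $z'=z-v$ with $v=v^+-v^-$.

**Part I: coordinates $j\le s$.** We have $|v_j|\le2|S|\eta/(j+L)\le2s/j$. Therefore $\gamma(z'_j)\le g_{2s/j}(z_j)$.

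**Part II: coordinates $j>s$.** Restrict all vectors to these coordinates. Then
$$\begin{aligned}\ln\frac{\gamma(z')}{\gamma(z)}&=\langle z,v\rangle-\tfrac12\|v\|^2\\&=\langle z',v^+\rangle-\langle z,v^-\rangle+\big(\langle v,v^+\rangle-\tfrac12\|v\|^2\big)\\&\le W_s(z',X')+W_s(z,X)+\tfrac12\|v^+\|^2 .\end{aligned}$$
The first term is at most $3s$, because $z'$ is good for $X'$. By (3.1), $\|v^+\|^2\le s^2/(s+L)\le s$. So the logarithm is at most $3.5s+W_s(z,X)$.

Multiplying the bounds from the two parts proves the lemma. ∎

In Part II the new rows are paired with $z'$, for which they are known to be harmless. We therefore never maximize a correlation over all of $\mathcal U$, which is what would produce the harmonic sum.

> **Algorithm 1: HarmonicRelease$(X,\epsilon,L)$**
>
> 1. For $o\in\mathbb R^m$, define
> $$U_X(o)=\max_{X'\in\mathcal U^n}e^{-\frac\epsilon2\operatorname{dist}(X,X')}\,\gamma(o-\phi(X'))\,\mathbf 1[o-\phi(X')\text{ is good for }X'].$$
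> 2. Draw $o$ with density proportional to $U_X$.
> 3. Return $(j+L)o_j/\eta$ as the estimate of $\sum_rq_j(x^r)$, for each $j\in[m]$.

**Lemma 3.3 (Mass of the Envelope).** For every $X$ we have $0.9\le\int U_X<\infty$. For every $a\in\mathbb R^m$,
$$\int\langle a,o-\phi(X)\rangle^2\,U_X(o)\,do=O(\|a\|^2).$$

*Proof.* The lower bound follows from the choice $X'=X$ and Lemma 3.1.

Each $X'$ satisfies $s-1\le\eta\operatorname{dist}(X,X')\le s$ for some integer $s\ge1$. Since $\epsilon/2=8\eta$, Lemma 3.2 gives
$$U_X(\phi(X)+z)\le\sum_{s\ge1}e^{-8(s-1)}F_{s,X}(z).\tag{3.2}$$

Consider first the coordinates $j\le s$ of $F_{s,X}$. The mass of $g_b$ is $1+2b/\sqrt{2\pi}\le1+b$. These coordinates therefore have total mass at most
$$\prod_{j\le s}\frac{3s}j=\frac{(3s)^s}{s!}\le(3e)^s\le e^{2.1s}.$$
After normalization, $g_b$ is a mixture of the uniform law on $[-b,b]$ and the law of $\pm(b+|N(0,1)|)$. It has mean zero and second moment at most $(b+1)^2$, which is at most $9s^2$ here.

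For the remaining coordinates, Lemma 3.1 and Cauchy–Schwarz give
$$\mathbb E_\gamma\,e^{W_s}\le e^{1.5s},\qquad \mathbb E_\gamma\big[\langle a_{>s},z_{>s}\rangle^2e^{W_s}\big]\le\sqrt3\,\|a_{>s}\|^2e^{1.5s}.$$

When we expand $\langle a,z\rangle^2$, every cross term involving some $j\le s$ integrates to zero, because $g_b$ is even. Hence
$$\int F_{s,X}\le e^{7.1s},\qquad\int\langle a,z\rangle^2F_{s,X}(z)\,dz\le9s^2e^{7.1s}\|a\|^2 .$$
Substituting in (3.2) finishes the proof, since $\sum_ss^2e^{-0.9s}$ converges. ∎

### 3.2 Privacy Guarantees

**Lemma 3.4 (Differential Privacy).** Algorithm 1 is $\epsilon$-DP.

*Proof.* The density in step 2 is well defined by Lemma 3.3. Changing one row of $X$ changes each distance $\operatorname{dist}(X,X')$ by at most $1$. So $U_X(o)$ changes by a factor of at most $e^{\epsilon/2}$, and so does $\int U_X$. Their ratio changes by a factor of at most $e^\epsilon$. ∎

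### 3.3 Error Guarantee

**Theorem 3.5 (Harmonic Budgets).** Let $\mathcal U$ be finite, let $q_1,\dots,q_m:\mathcal U\to[-1,1]$, and let $L\ge1$ be an integer with $\epsilon n\le e^{L-1}$. Algorithm 1 is $\epsilon$-DP. On every dataset, its error vector $\xi$ satisfies
$$\mathbb E\langle a,\xi\rangle^2=O\Big(\epsilon^{-2}\sum_{j=1}^m(j+L)^2a_j^2\Big)\qquad\text{for all }a\in\mathbb R^m.$$

*Proof.* Privacy is Lemma 3.4. We have $\xi_j=(j+L)(o-\phi(X))_j/\eta$. Apply Lemma 3.3 to the vector with entries $(j+L)a_j/\eta$, and divide by $\int U_X\ge0.9$. ∎

**Remark (Comparing with Prior Work).** Independent Laplace noise with these variances costs $\Theta(\epsilon\log(1+m/L))$ in privacy. The cost in Theorem 3.5 does not depend on $m$.

### 3.4 One-Dimensional Distance Query

By Fact C.3, $|u|^p=c_0+\sum_{l\ge1}c_l\cos(\pi lu)$ on $[-1,1]$, with $|c_l|\le p/l^2$. For $x\in\mathcal B$, let $\bar x_i$ be $x_i/R_i$ rounded to the nearest multiple of $1/n$. Define
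$$C_{i,l}=\sum_{x\in X}\cos(\pi l\bar x_i),\qquad S_{i,l}=\sum_{x\in X}\sin(\pi l\bar x_i),$$
$$f_i(v)=nc_0+\sum_{l=1}^nc_l\big(C_{i,l}\cos(\pi lv)+S_{i,l}\sin(\pi lv)\big).\tag{3.3}$$

Rounding $x$ and $y$ changes $|x_i-y_i|^p/w_i$ by at most $p/n$. Truncating the series at $l=n$ changes it by at most another $p/n$. Hence $|f_i(\bar y_i)|\le n+p$, and
$$\Big|A'(y)-\sum_iw_if_i(\bar y_i)\Big|\le2p\sum_iw_i .\tag{3.4}$$

**Lemma 3.6 (One Coordinate).** For every $\epsilon'>0$ there is an $\epsilon'$-DP estimate $\hat f_i$ that depends only on coordinate $i$. For each $v$, it has mean $f_i(v)$ and variance $O(p^2/\epsilon'^2)$.

*Proof.* Add independent $\mathsf{Laplace}(16l^{4/3}/\epsilon')$ noise to $C_{i,l}$ and $S_{i,l}$ in (3.3). Each statistic has sensitivity $2$, and $\sum_ll^{-4/3}\le4$. So the privacy cost is at most $\epsilon'$. The variance is
$$512\,\epsilon'^{-2}\sum_{l\le n}c_l^2\,l^{8/3}=O(p^2/\epsilon'^2).\qquad∎$$

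### 3.5 High-Dimensional Distance Query

> **Algorithm 2: BoxTables**
>
> **Init$(X,\epsilon)$.** Build tables $T_1,\dots,T_d$ indexed by $\{0,1/n,\dots,1\}$. Skip any step whose range contains no coordinate.
>
> 1. For $i\le L$, divide $\epsilon/3$ in proportion to $w_i^{2/3}$ and apply Lemma 3.6. Set $T_i=w_i\hat f_i$.
> 2. List the statistics $C_{i,l},S_{i,l}$ with $L<i\le k$ and $l\in[n]$ in nondecreasing order of $il^{4/3}$. Release them by HarmonicRelease$(X,\epsilon/3,L)$. Substitute the estimates in (3.3) to get $\hat f_i$, and set $T_i=w_i\hat f_i$.
> 3. Let $\tau=\sum_{i>k}w_i$, and start the tables with $i>k$ at zero. Repeat $k$ times independently: draw $i>k$ with probability $w_i/\tau$, apply Lemma 3.6 with budget $\epsilon/(3k)$, and add $(\tau/k)\hat f_i$ to $T_i$.
>
> **Query$(y)$.** Return $\sum_iT_i(\bar y_i)$.

**Theorem 3.7 (Upper Bound).** Let $\epsilon\le1$, $n\ge1/\epsilon$ and $p\ge1$. Algorithm 2 is $\epsilon$-DP, stores $d(n+1)$ numbers, and answers a query in $O(d)$ time. Its error is $O(p\,\Phi/\epsilon)$.

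*Proof.* The size and the query time are immediate. The rounded points lie in a finite set, so Theorem 3.5 applies to step 2. The draws of $i$ in step 3 do not depend on the data. Each step is therefore $(\epsilon/3)$-DP.

Fix $y$. We bound the mean squared error of each step, relative to its part of $\sum_iw_if_i(\bar y_i)$.

**Step 1.** Let $\epsilon_i$ be the budget of coordinate $i$. The errors are independent and centered. Their total variance is $O(p^2\sum_{i\le L}w_i^2/\epsilon_i^2)=O(p^2\Phi_1^2/\epsilon^2)$.

**Step 2.** For any $t$, the number of statistics with $il^{4/3}\le t$ is at most $2\sum_lt\,l^{-4/3}\le8t$. Since $i>L$, the position $j$ of $C_{i,l}$ or $S_{i,l}$ satisfies $j+L\le9il^{4/3}$. Its coefficient in the answer is at most $w_ip/l^2$ in absolute value. By Theorem 3.5, the mean squared error is
$$O\Big(\frac{p^2}{\epsilon^2}\sum_{i\le k}i^2w_i^2\sum_ll^{-4/3}\Big)=O(p^2\Phi_2^2/\epsilon^2).$$

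**Step 3.** This step averages $k$ independent copies of $\tau\hat f_i(\bar y_i)$, with $i$ random. Each copy has mean $\sum_{i>k}w_if_i(\bar y_i)$. Since $n\le k/\epsilon$, each has second moment $O(\tau^2p^2k^2/\epsilon^2)$. The variance of the average is thus $O(p^2\Phi_3^2/\epsilon^2)$.

Finally, Cauchy–Schwarz gives $\sum_iw_i\le2\Phi_2+\Phi_3$. So the deterministic error (3.4) is $O(p\Phi)$. Adding the four errors proves the theorem. ∎

## 4 Matching Lower Bounds

For a bit matrix with $n$ rows, let $h_j$ be the sum of column $j$. Given an estimator $\hat h$ and a distribution on bit matrices, write $\mu_j=\mathbb E|\hat h_j-h_j|$.

### 4.1 From Distance Queries to Column Sums

**Lemma 4.1 (Reduction).** Suppose an $\epsilon$-DP data structure has error $\mathcal E$. Let $I_1,\dots,I_D$ be disjoint, possibly empty, subsets of $[d]$, and put $\omega_j=\sum_{i\in I_j}w_i$. Then there is an integer-valued $\epsilon$-DP estimator $\hat h$ for $n\times D$ bit matrices such that, under every input distribution,
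$$\Big(\sum_j\omega_j^2\mu_j^2\Big)^{1/2}\le3\mathcal E .$$
If $I_j=\{j\}$ for all $j$ and the data structure is coordinate-wise, then so is $\hat h$, with the same budgets.

*Proof.* Map $\beta\in\{0,1\}^D$ to the point whose $i$-th coordinate is $R_i\beta_j$ for $i\in I_j$, and is $0$ if $i$ lies in no $I_j$. Use this map for both rows and queries. The true answer to query $\beta$ is
$$a_h(\beta)=\sum_j\omega_j\big(n\beta_j+(-1)^{\beta_j}h_j\big).$$

Ask all $2^D$ queries. Choose $\hat h\in\{0,\dots,n\}^D$ to minimize $\mathbb E_\beta|A(\beta)-a_{\hat h}(\beta)|$, where $\beta$ is uniform. This is post-processing, which proves both privacy claims.

By Fact C.1, the triangle inequality and minimality,
$$\frac1{\sqrt2}\Big(\sum_j\omega_j^2(\hat h_j-h_j)^2\Big)^{1/2}\le\mathbb E_\beta|a_{\hat h}(\beta)-a_h(\beta)|\le2\,\mathbb E_\beta|A(\beta)-a_h(\beta)| .$$
Take expectations, and use convexity of the Euclidean norm and $2\sqrt2\le3$. ∎

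### 4.2 A Packing Bound for One Block of Columns

**Lemma 4.2 (Packing).** Let $B$ be a set of $b$ columns with $1\le b\le8\epsilon n$, and let $t=\lceil b/(8\epsilon)\rceil\le n$. For each $j\in B$ toss a fair coin $\beta_j$, independently of everything else. Put $\beta_j$ in the first $t$ entries of column $j$, and zeros below. Then every $\epsilon$-DP estimator satisfies
$$\frac1b\sum_{j\in B}\mu_j\ge\frac b{160\,\epsilon}.$$

*Proof.* Condition on the columns outside $B$. Any two of the remaining inputs differ in at most $t$ rows, and $\epsilon t\le b/8+1$.

Guess $\beta_j=1$ exactly when $\hat h_j\ge t/2$. Let $\rho$ be the probability of a wrong guess, averaged over $j\in B$. A wrong guess implies $|\hat h_j-h_j|\ge t/2$. It therefore suffices to show $\rho\ge0.1$.

If $b\le8$, then $\epsilon t\le2$. Fact C.4 gives $\rho\ge1/(1+e^2)>0.1$.

If $b>8$, then $\epsilon t\le b/4$. By group privacy, the output law for any $\beta$ has relative entropy at most $\epsilon t$ from the output law for $\beta=0$. Hence the mutual information satisfies $I(\beta;\hat h)\le b/4$. Let $\mathsf H$ be the binary entropy in nats. Independence of the coins, Fano's inequality and concavity of $\mathsf H$ give
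$$I(\beta;\hat h)\ge\sum_{j\in B}I(\beta_j;\hat h)\ge b\,(\ln2-\mathsf H(\rho)).$$
So $\mathsf H(\rho)\ge\ln2-1/4>\mathsf H(0.1)$, and therefore $\rho>0.1$. ∎

### 4.3 Budgets Add Up on Logarithmically Many Columns

Packing alone allows $\mu_j\approx j/\epsilon$ for all $j$. The next lemma rules this out on the first $\Theta(\log(\epsilon n))$ columns.

**Lemma 4.3 (Additivity).** Let $\ell\ge1$ be an integer with $4^\ell\le\epsilon n$. There is a distribution on $n\times\ell$ bit matrices under which every integer-valued $\epsilon$-DP estimator satisfies
$$\sum_{j=1}^\ell\frac1{4\mu_j+1}\le10\,\epsilon .$$

*Proof.* **Part I: the distribution.** Let $N=2^\ell-1$ and $M=\lceil N/\epsilon\rceil$. Reserve $M+1$ rows for each nonzero pattern $g\in\{0,1\}^\ell$. There is room, because $N(M+1)\le N(N+2)/\epsilon\le n$.

A vector $H\in\{0,\dots,M+1\}^N$ describes the matrix in which the first $H_g$ rows reserved for $g$ equal $g$, and all other rows are zero. Increasing $H_g$ by one changes a single row and adds $g$ to the column sums $h(H)$.

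Draw $H$ uniformly from $\Omega=[M]^N$. Let $\Omega^+$ consist of $\Omega$ and all vectors obtained from it by increasing one entry by one. Then $|\Omega^+|=(1+N/M)|\Omega|\le(1+\epsilon)|\Omega|$.

**Part II: privacy.** For $o,v\in\mathbb Z^\ell$, define
$$P(o,v)=\frac1{|\Omega|}\sum_{H\in\Omega:\ h(H)=v}\Pr[\hat h(H)=o].$$
Define $P^+$ by the same formula, with the sum over $\Omega^+$ and the same factor $1/|\Omega|$. Then $P$ is the joint law of $(\hat h,h)$, and $P^+$ has total mass at most $1+\epsilon$.

Increasing $H_g$ by one is an injection from $\Omega$ into $\Omega^+$. Privacy therefore gives
$$P(o,v-g)\le e^\epsilon P^+(o,v)\qquad\text{for every }g\in\{0,1\}^\ell,\tag{4.1}$$
the case $g=0$ being trivial.

Let $\mathbf u_j$ be the $j$-th unit vector. Put $P_0=P$ and
$$P_j(o,v)=\max\{P_{j-1}(o,v),\,P_{j-1}(o,v-\mathbf u_j)\},\qquad\lambda_j=\sum_{o,v}(P_j-P_{j-1})(o,v).$$
Then $P_\ell(o,v)=\max_gP(o,v-g)$. Telescoping and (4.1) give
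$$\sum_j\lambda_j\le e^\epsilon(1+\epsilon)-1\le5\epsilon .$$

**Part III: accuracy.** Fix $j$. A *line* is obtained by fixing $o$ and all entries of $v$ except $v_j$. Along a line,
$$(P_j-P_{j-1})(o,v)=\big(P_{j-1}(o,v-\mathbf u_j)-P_{j-1}(o,v)\big)_+ .$$
The function $P_{j-1}$ has finite support on the line, so it must descend from its maximum to zero. These differences therefore sum to at least that maximum. Since $P_{j-1}\ge P$,
$$\lambda_j\ge\sum_{\text{lines}}\ \max_{\text{line}}P .$$

Each line has at most $4\mu_j+1$ points with $|o_j-v_j|\le2\mu_j$. By Markov's inequality,
$$\tfrac12\le\Pr\big[|\hat h_j-h_j|\le2\mu_j\big]\le(4\mu_j+1)\lambda_j .$$
Divide by $4\mu_j+1$ and sum over $j$. ∎

From now on let $\ell=\lfloor\log_4(\epsilon n)\rfloor$. Then $\ell\le k$ and $L\le4(\ell+1)$. So every nonincreasing nonnegative sequence $(u_i)$ satisfies
$$\sum_{i\le L}u_i\le4\Big(u_1+\sum_{i\le\ell}u_i\Big).\tag{4.2}$$

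### 4.4 The Lower Bound on Every Box

**Theorem 4.4 (Lower Bound).** Let $\epsilon\le1$, $n\ge1/\epsilon$ and $p\ge1$. Every $\epsilon$-DP data structure for Problem 1 has error $\mathcal E=\Omega(\Phi/\epsilon)$.

*Proof.* For $\Phi_2$ and $\Phi_1$ we use Lemma 4.1 with $I_j=\{j\}\cap[d]$, so that $\omega_j=w_j$.

**Bound on $\Phi_2$.** Take the blocks $B_0=\{1\}$ and $B_r=\{2^{r-1}+1,\dots,2^r\}$ for $r\ge1$ with $2^r\le k$. Fill them independently as in Lemma 4.2, which applies because $k\le2\epsilon n$. By that lemma and Cauchy–Schwarz,
$$9\mathcal E^2\ge\sum_rw_{2^r}^2\sum_{j\in B_r}\mu_j^2\ge\sum_r\frac{8^{r-1}w_{2^r}^2}{(160\epsilon)^2}.$$
Also $\sum_{2^r\le i<2^{r+1}}i^2w_i^2\le4\cdot8^rw_{2^r}^2$. Hence $\Phi_2=O(\epsilon\mathcal E)$.

**Bound on $\Phi_1$.** If $\ell\ge1$, use the distribution of Lemma 4.3. Fact C.2 with $t_j=4\mu_j+1$ gives
$$\Big(\sum_{j\le\ell}w_j^{2/3}\Big)^{3/2}\le10\epsilon\Big(\sum_{j\le\ell}w_j^2(4\mu_j+1)^2\Big)^{1/2}\le10\epsilon\,(12\mathcal E+\Phi_2)=O(\epsilon\mathcal E).$$
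If $\ell=0$, the left side is zero. Since $w_1\le\Phi_2$, inequality (4.2) yields $\Phi_1=O(\epsilon\mathcal E)$.

**Bound on $\Phi_3$.** Now take $I_j=\{i\in[d]:i\equiv j\pmod k\}$ for $j\in[k]$. Because the weights are nonincreasing,
$$\omega_j\ge w_k+w_{2k}+\cdots\ge\frac1k\sum_{i>k}w_i .$$
Lemma 4.2 with the single block $[k]$ gives
$$3\mathcal E\ge\min_j\omega_j\cdot\frac{k^{3/2}}{160\epsilon}\ge\frac{\Phi_3}{160\epsilon}.\qquad∎$$

**Remark (Comparing with Prior Work).** On the cube $[0,R]^d$ we have $\Phi=\Theta(R^pd\sqrt{\min(d,\epsilon n)})$. This case needs only standard tools, namely Lemmas 3.6, 4.1 and 4.2 and sampling. For $n\ge d/\epsilon$ it shows that the factor $d^{1.5}$ of [LHR+24] is necessary, while the factor $\log^{1.5}n$ is not.

The constant in Theorem 4.4 does not depend on $p$. So the bound $O(p^{-0.5}\epsilon^{-1}R^pd^{1.5}\log^{1.5}n)$ of [LHR+24, Appendix E] cannot hold with a constant independent of $p$ when $p/\log^3n\to\infty$ and $n\ge d/\epsilon$.

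### 4.5 The Price of Splitting the Budget

**Theorem 4.5 (Coordinate-Wise Data Structures).** Let $p=1$, $\epsilon\le1$ and $n\ge d/\epsilon$. Put $\Psi=(\sum_{i\le d}R_i^{2/3})^{3/2}$.

1. The least error of a coordinate-wise data structure is $\Theta(\Psi/\epsilon)$.
2. On every box, $\Psi/\Phi=O(\log(2+d/L))$.
3. On the box with $R_i=\max(i,L)^{-3/2}$, we have $\Psi/\Phi=\Omega(\log(2+d/L))$.

*Proof.* (1) For the upper bound, apply step 1 of Algorithm 2 to all coordinates. The rounding error (3.4) is at most $2\Psi$.

For the lower bound, let the budgets be $\epsilon_i$. Put $t_i=\min(n,\lfloor1/\epsilon_i\rfloor)$, with $t_i=n$ if $\epsilon_i=0$. Then $\sum_i1/t_i\le2\epsilon+d/n\le3\epsilon$.

By independent fair coins, let column $i$ be either zero or have ones in exactly its first $t_i$ entries. Switching coin $i$ changes probabilities by a factor of at most $e$. Fact C.4 therefore gives $\mu_i\ge t_i/(2(1+e))\ge t_i/8$. By Fact C.2 and Lemma 4.1,
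$$\Psi\le\Big(\sum_iR_i^2t_i^2\Big)^{1/2}\sum_i\frac1{t_i}\le72\,\epsilon\,\mathcal E .$$

(2) Here $k\ge d$, so $\Phi_3=0$. Let $G=\sum_{L<i\le d}1/i$, so that $1+G=\Theta(\log(2+d/L))$. Fact C.2 with $t_i=i$ gives $(\sum_{i>L}R_i^{2/3})^{3/2}\le G\Phi_2$. Hence $\Psi\le\sqrt2\,(\Phi_1+G\Phi_2)$.

(3) If $d\le L$, the box is a cube and $\Psi/\Phi=\Theta(1)$. Otherwise $\Psi=(1+G)^{3/2}$, $\Phi_1=1$ and $\Phi_2\le(1+G)^{1/2}$. So $\Psi/\Phi\ge(1+G)/2$. ∎

**Corollary 4.6 (Dependence on $n$).** Let $p=1$, $\epsilon\le1$, $R_i=i^{-3/2}$ and $3\le d\le\epsilon n\le2^d$. The optimal error is
$$\Theta\Big(\epsilon^{-1}\big(\sqrt{\log d}+(\log\log(\epsilon n))^{3/2}\big)\Big).$$
The best coordinate-wise error is $\Theta(\epsilon^{-1}\log^{3/2}d)$ throughout this range.

*Proof.* We have $\Phi_1=(\sum_{i\le\min(L,d)}1/i)^{3/2}$, $\Phi_2=(\sum_{i\le d}1/i)^{1/2}$ and $\Phi_3=0$. Apply Theorems 3.7, 4.4 and 4.5. ∎

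The same lemmas identify what replaces the sum of the budgets for counting queries.

**Corollary 4.7 (Privacy Cost of an Accuracy Profile).** Let $\epsilon\le1$, $n\ge m/\epsilon$ and $1\le\sigma_1\le\dots\le\sigma_m$. Put
$$\kappa=\max_{j\le m}\frac j{\sigma_j}+\sum_{j\le\min(L,m)}\frac1{\sigma_j}.$$

- If $\kappa\le\epsilon$, then any $m$ counting queries on a finite universe can be answered under $\epsilon$-DP with expected errors $O(\sigma_j)$.
- If an $\epsilon$-DP mechanism estimates the column sums of every $n\times m$ bit matrix with expected errors at most $\sigma_j$, then $\kappa=O(\epsilon)$.

*Proof.* For the first claim, add $\mathsf{Laplace}(4\sigma_j)$ noise to query $j\le L$. This costs at most $\epsilon/2$. Release the other queries by Theorem 3.5 with budget $\epsilon/2$. Query $j$ has position $j-L$ in that list, so its error is $O(j/\epsilon)=O(\sigma_j)$.

For the second claim, round the estimates to integers, which at most doubles the errors. Lemma 4.2 with $B=[j]$ gives $j/\sigma_j\le320\epsilon$. Lemma 4.3, with the other columns set to zero, gives $\sum_{j\le\min(\ell,m)}1/\sigma_j\le90\epsilon$. Now apply (4.2). ∎

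## 5 Concluding Remarks

For $\epsilon\le1$, $n\ge1/\epsilon$ and fixed $p\ge1$, the optimal error of pure DP $\ell_p^p$ distance queries on a box is $\Theta(\Phi/\epsilon)$. The three terms of $\Phi$ correspond to three groups of coordinates:

- The widest $L$ coordinates must share the budget in the usual way.
- Each later coordinate $i\le k$ can be released as accurately as if it had budget of order $\epsilon/i$.
- The remaining coordinates can be sampled.

For $\ell_1$ and $n\ge d/\epsilon$, the middle group is where coordinate-wise designs lose. In the worst case they lose a factor $\Theta(\log(2+d/L))$.

## Appendix A: Related Work

**Private Distance Queries.** Huang and Roth [HR14] gave purely additive guarantees that grow polynomially with $n$. Backurs et al. [BLM+24] obtained polylogarithmic dependence with ratio $1+\alpha$, and proved a $\widetilde\Omega(Rd/\epsilon)$ lower bound on cubes. Liu et al. [LHR+24] removed the multiplicative error.

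**Linear Queries under Pure DP.** The geometric approach of [HT10, BDKT12, NTZ13] determines the optimal Euclidean error of a workload up to polylogarithmic factors. That is too coarse to detect the gap in Theorem 4.5.

A bound on $n$ is known to help in query release [NTZ13, Nik23, Fit26] and in covariance release [dNM26]. Those gains arise when $\epsilon n$ is below the number of released statistics. The gain in Theorem 3.5 lasts until $\epsilon n$ is exponential in that number.

**Techniques.** Extending a likelihood so that it is log-Lipschitz in the dataset, and then normalizing, goes back to Borgs, Chayes, Smith and Zadik [BCSZ18]. The closest construction to Algorithm 1 is that of Fitzsimons [Fit26], who takes a distance-penalized envelope of a private multiplicative weights likelihood and groups distances at scale $1/\epsilon$. We use both devices. What we add is the deletion of noise that is correlated with a dataset's own rows, together with the scale-dependent split of coordinates in Lemma 3.2. The correlation itself resembles the score in tracing attacks [DSS+15].

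The other ingredients have the following sources.

- Lemma 4.2 is the standard packing argument [HT10], in the mutual information form found in [De12].
- Averaging over a large region of histograms, as in Lemma 4.3, follows the reduction to data-independent noise in [BDKT12].
- Noisy trigonometric coefficients appear in [WJF+16].
- Optimizing Laplace budgets, which gives the exponent $2/3$, is standard; see [CPS+12].
- Step 3 of Algorithm 2 reduces to about $\epsilon n$ dimensions before adding noise, as in [Nik23].

## Appendix B: Limitations and Future Work

**Limitations.** Algorithm 1 samples from a density defined by a maximum over all datasets, and we know no polynomial-time implementation. The constants are large. The upper and lower bounds differ by a factor $O(p)$. We treat only pure DP and the expected additive error of a fixed query.

**Future Work.** The main open question is whether Theorem 3.5 can be attained in polynomial time. Another is whether it extends to nonlinear statistics of bounded sensitivity, since Lemmas 3.1 and 3.2 use linearity.

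## Appendix C: Basic Facts

**Fact C.1 (Khintchine's Inequality [Sza76]).** For independent uniform signs $\zeta_j$ and reals $a_j$, we have $\mathbb E|\sum_j\zeta_ja_j|\ge\|a\|/\sqrt2$.

**Fact C.2.** For $w_i\ge0$ and $t_i>0$,
$$\Big(\sum_iw_i^{2/3}\Big)^{3/2}\le\Big(\sum_iw_i^2t_i^2\Big)^{1/2}\sum_i\frac1{t_i}.$$

*Proof.* Apply Hölder's inequality with exponents $3$ and $3/2$ to $w_i^{2/3}=(w_it_i)^{2/3}\,t_i^{-2/3}$. ∎

**Fact C.3.** For $p\ge1$ and $|u|\le1$, we have $|u|^p=c_0+\sum_{l\ge1}c_l\cos(\pi lu)$, where $|c_l|\le p/l^2$ for $l\ge1$.

*Proof.* Integration by parts gives
$$c_l=2\int_0^1u^p\cos(\pi lu)\,du=-\frac2{\pi l}\int_0^1pu^{p-1}\sin(\pi lu)\,du .$$
The function $pu^{p-1}$ is nondecreasing with values in $[0,p]$. By the second mean value theorem, the last integral is at most $2p/(\pi l)$ in absolute value. So $|c_l|\le4p/(\pi l)^2\le p/l^2$. The periodic extension of $|u|^p$ is continuous and its Fourier series converges absolutely, so the series equals the function. ∎

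**Fact C.4.** Suppose a fair coin selects one of two distributions whose probabilities agree within a factor $e^a$ on every event. Then any guess of the coin from one sample is wrong with probability at least $1/(1+e^a)$.

*Proof.* Exchanging the two distributions shows that $\Pr[\text{right}]\le e^a\Pr[\text{wrong}]$. ∎
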